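\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\pair}{\operatorname{pair}}

\begin{document}
\title{Forgetting in a Stationary Environment: Polynomial Lower and Upper Bounds for Replaying the Hardest Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Pu, Fu, Chang and Hong proposed a continual learning method for wireless resource allocation that stores the $M$ samples on which the current model does worst and retrains on them as data arrive. They asked what can be proved about this stage-wise procedure. We study its minimax version, with one new sample per stage and exact training. We count \emph{violations}, the arrivals whose loss exceeds the worst training loss of the current model.

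We show that the rule can fail polynomially often even when the environment never changes. For every $d\ge60$ and all large $M$, there is a linear model with squared loss and $d$ weights constrained to a polytope, together with a data distribution, such that $1.01M$ i.i.d.\ samples cause at least $M^{1-\varepsilon_d}$ violations in expectation. Here $\varepsilon_d<1$ and $\varepsilon_d=2^{-\Omega(d)}$. Reservoir sampling with the same memory has $O(d\log M)$ expected violations. Conversely, for convex losses, consistent tie-breaking and any $M>d$, a stationary episode of length $T$ causes $O(d^{3/2}T^{1-\gamma_d})$ expected violations, where $\gamma_d=2^{-O(d\log d)}$. The worst-case exponent is therefore below one in every dimension, and it tends to one exponentially fast.
\end{abstract}

\section{Introduction}
A model that allocates wireless resources has to be updated as channel samples arrive, and usually only some of the old samples can be stored. Sun et al.\ \cite{sun} choose the stored samples by a fairness principle. The model is trained to do well on the samples that it serves worst, and these samples are kept for the next stage. In their experiments this continual learning (CL) method outperforms reservoir sampling and comes close to joint training on all data.

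{\bf The stage-wise problem.} The theorems of \cite{sun} concern the optimization within a single stage. The first open question of that paper asks for a theory of the stage-wise formulation and of the global problem that it approximates. We take up this question for the minimax version \cite[Remark 2]{sun}. Each stage then produces a model and a loss level that the model meets on its whole training set. A \emph{violation} occurs when the next sample exceeds this level.

{\bf Stationary environment.} For i.i.d.\ data and losses that are convex in $d$ weights, joint training has $O(d\log T)$ expected violations in $T$ stages. One might expect nearly the same of a learner that stores the hardest $99\%$ of the data. It only ever discards its easiest sample, and doing so leaves the current solution optimal. The difficulty is that the choice of the discarded sample depends on the current model. The gaps left in the memory therefore record information about the past, and this information steers later solutions.

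{\bf Contributions.} We determine how large this effect can be when each stage brings one sample and is solved exactly.

\noindent{\bf 1)} For $d\ge60$ and large $M$, we construct a linear regression problem over a polytope and a single distribution, both depending on $M$, on which the rule has $M^{1-2^{-\Omega(d)}}$ expected violations within $1.01M$ stages (Theorem \ref{thm:lower}). Every violation that we count occurs on a sample that was seen before. Its loss exceeds the global minimax value by any prescribed factor. The earlier lower bounds that we know for such processes in fixed dimension concern a memory that holds only the support constraints, and they are polylogarithmic \cite{oneline,milatz}.

\noindent{\bf 2)} For convex losses, consistent tie-breaking and every $M>d$, we prove a bound of $O(d^{3/2}T^{1-\gamma_d})$ expected violations per episode, with $\gamma_d=(d+2)^{-(d+1)}$ (Theorem \ref{thm:upper}). The bound does not depend on $M$, and the learner need not know the episode boundaries. By the first result, the saving $\gamma_d$ in any such bound must be exponentially small in $d$.

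\section{Literature Review}
\subsection{Memory-based Continual Learning}
Replay memories have been filled by reservoir sampling \cite{rolnick}, by gradient diversity \cite{aljundi}, and by the current loss \cite{sun}. The last choice is close to hard-example mining \cite{felz}. Memory lower bounds that hold for general learners on sequences of different tasks are given in \cite{knoblauch,chen}. Our question concerns a specific rule on a single task, with a memory that is ample for other rules.

\subsection{Optimization over Random Constraints}
\subsubsection{Keeping or Removing Samples}
The violation probability of a convex program with i.i.d.\ constraints is bounded by the sampling lemma \cite{sampling} and by the theory of scenario optimization \cite{calafiore}. Extensions allow constraints to be removed in a data-dependent way \cite{campi,removal}. Their bounds on the violation probability are at least of the order of the fraction removed. They therefore give no sublinear bound on the number of violations once a constant fraction of the stream has been discarded.

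\subsubsection{Keeping Only the Support Constraints}
For nondegenerate linear programs, a learner that keeps only the constraints defining its solution performs the Random-Edge simplex algorithm, and its violations are the pivots. With $n$ constraints and bases of size two, G\"artner et al.\ \cite{oneline} proved the tight bound $\Theta(\log^2n)$. Milatz \cite{milatz} proved the lower bound $\Omega(\log^rn)$ for bases of any fixed size $r$. These are the closest results to ours. Our lower bound relies on the many inactive samples in a large memory, which those processes do not have.

\subsection{Related Techniques}
Nested counters are a familiar source of slow pivot sequences \cite{klee,fhz}. Our use of squared polynomials comes from the classical proof that cyclic polytopes are neighborly \cite{gale}. The upper bound combines a ghost sample, as in \cite{vc}, with the skew two-families theorem \cite{frankl,kalai}.

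\section{The Episodic Environment and the Replay Rule}
Samples $z_1,z_2,\dots$ arrive independently. An \emph{episode} is a fixed interval of time during which they have a common distribution. Two arrivals count as different members of a set even when their values agree. The weights $\bT$ range over a set $\cX\subset\mathbb R^d$, where $d\ge1$.

\begin{assumption}[Convexity]\label{ass:convex}
The set $\cX$ is nonempty, compact and convex. The loss $\ell(\bT;z)$ is nonnegative, measurable in $z$, and continuous and convex in $\bT$.
\end{assumption}

The main example is the squared loss $\ell(\bT;(\mathbf x,p))=(p-\langle\mathbf x,\bT\rangle)^2$ of a linear model. The \emph{Top-$M$ rule} starts from $\cM_0=\emptyset$ and performs three steps at stage $t$.
\begin{enumerate}
\item Form the working set $\cG_t=\cM_{t-1}\cup\{z_t\}$.
\item Compute a minimizer $\bT_t$ and the optimal value $v_t$ of
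\begin{equation}\label{eq:stage}
\min_{\bT\in\cX}\ \max_{z\in\cG_t}\ \ell(\bT;z).
\end{equation}
\item If $|\cG_t|\le M$, set $\cM_t=\cG_t$. Otherwise obtain $\cM_t$ by evicting from $\cG_t$ one sample with the smallest loss at $\bT_t$.
\end{enumerate}
Step 2 is the minimax form of the stage-wise problem in \cite{sun}. Step 3 is the selection step of \cite[Algorithm 1]{sun}, since the softmax weights used there increase with the loss. Ties are broken without knowledge of future samples. Stage $t$ is a \emph{violation} if $\ell(\bT_{t-1};z_t)>v_{t-1}$.

For a finite set $S$ of samples, let $w(S)$ be the lexicographically smallest $(v,\bT)\in[0,\infty)\times\cX$ such that $\ell(\bT;z)\le v$ for all $z\in S$. We put $(v_0,\bT_0)=w(\cM_0)$. The following facts are standard \cite{amenta}.

\begin{lemma}\label{lem:basic}
Suppose Assumption \ref{ass:convex} holds.
(1) If $S\subseteq S'$, then $w(S)\le w(S')$.
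(2) Every $S$ has a \emph{basis}, that is, a subset $B$ with $|B|\le d+1$ and $w(B)=w(S)$.
(3) If $w(S)=(v,\bT)$ and $\ell(\bT;z)<v$, then $w(S\setminus\{z\})=w(S)$.
\end{lemma}
\begin{proof}
Part (1) is immediate. For (2), apply Helly's theorem in $\mathbb R^{d+1}$ to the epigraphs of the losses and the convex set of points of $[0,\infty)\times\cX$ that are smaller than $w(S)$. For (3), if $w(S\setminus\{z\})<w(S)$, then a short step from $w(S)$ towards $w(S\setminus\{z\})$ gives a smaller point that is feasible for $S$.
\end{proof}

Our upper bound uses the following convention. The lower bound holds with or without it.

\begin{assumption}[Consistent Ties]\label{ass:ties}
We have $M\ge d+1$, and ties are broken so that $(v_t,\bT_t)=w(\cG_t)=w(\cM_t)$.
\end{assumption}

Such an eviction always exists. If the smallest loss is below $v_t$, Lemma \ref{lem:basic}(3) applies. Otherwise all $M+1$ samples tie, and one of them lies outside a basis.

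\subsection{A Motivating Comparison}
Suppose that the learner uses $w(\cG_t)$ but stores $\min\{t,M\}$ samples chosen without looking at their values, as in reservoir sampling. In a stream with one episode, $\cG_{t-1}\cup\{z_t\}$ consists of $\min\{t,M+2\}$ i.i.d.\ samples. A violating $z_t$ belongs to every basis of this set. By the symmetry argument of \cite{sampling,calafiore}, stage $t$ is therefore a violation with probability at most $(d+1)/\min\{t,M+2\}$. The expected number of violations in the first $2M$ stages is at most
\begin{equation}\label{eq:reservoir}
(d+1)\bigl(2+\ln(M+2)\bigr).
\end{equation}
We will see that selecting by loss can replace this logarithm by a power of $M$ close to one.

\section{Violations of the Top-$M$ Rule}
\subsection{The Lower Bound}
For a finitely supported distribution $\mu$, let $v^*=\min_{\bT\in\cX}\max_{z\in\operatorname{supp}\mu}\ell(\bT;z)$ be the global minimax value. On samples from $\mu$ we always have $v_t\le v^*$.

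\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $d\ge60$, $\delta\in(0,1]$ and $A\ge1$, and let
\[
\varepsilon_d=\frac{2}{1+(21/20)^{\lfloor d/60\rfloor/2}}.
\]
For every sufficiently large $M$ there are a polytope $\cX\subset\mathbb R^d$ and a finitely supported distribution $\mu$ on pairs $(\mathbf x,p)$ with the following property. Run the Top-$M$ rule with the squared loss on i.i.d.\ samples from $\mu$, with any tie-breaking. Then the expected number of stages $t\le(1+\delta)M$ at which $z_t$ repeats an earlier sample and
\[
\ell(\bT_{t-1};z_t)>A\,v^*
\]
is at least $M^{1-\varepsilon_d}$.
\end{theorem}

We first describe the idea informally. The model behaves like a counter that advances whenever it receives a random \emph{name} from a large alphabet. Its position is enforced by the last two names and by one stored sample, called a \emph{guard}, which says: ``a model that fits these two names must be at least at position $j$.'' Initially the memory holds guards for all pairs of names and all positions. When a name arrives, the new model makes the unwanted guards for that name the easiest samples in the memory, and they are evicted. The surviving guards make the next name advance the counter by only one position. The oldest name then becomes redundant and is forgotten.

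Two further samples, called \emph{ticks}, separate the use of guards from their eviction. This separation allows the model to be linear. A single counter gives a small power of $M$. To approach the exponent one, we let a slower counter restart a faster one many times, and we repeat this over $\lfloor d/60\rfloor$ levels.

\subsection{The Construction}
All asymptotic notation in the proof of Theorem \ref{thm:lower} refers to $M\to\infty$ with $d$ and $\delta$ fixed.

{\bf Time scales.} Let $H=\lfloor d/60\rfloor$, $\kappa=\lceil\ln^2M\rceil$, and
\[
\alpha_1=\frac{\varepsilon_d}{2},\qquad
\alpha_{h+1}=\alpha_h+\frac{\min\{\alpha_h,1-\alpha_h\}}{20},\qquad
\tau_h=M^{\alpha_h},\qquad
k_h=\Bigl\lfloor\frac{\tau_{h+1}}{\kappa^2\tau_h}\Bigr\rfloor\quad(h\le H).
\]
Put $k_{H+1}=0$. The ratio $\alpha_h/(1-\alpha_h)$ starts at $(21/20)^{-H/2}$ and grows by a factor larger than $21/20$ at each step. Hence $1-\varepsilon_d/2<\alpha_{H+1}<1$. For $1\le h\le H$ and large $M$,
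\begin{equation}\label{eq:scales}
k_h=M^{\Omega(1)},\qquad k_h^{20}\le\min\{\tau_h,M/\tau_h\},\qquad k_{h+1}\le k_h^2 .
\end{equation}

{\bf Counters.} Fix a level $h\in\{1,\dots,H\}$ and write $k=k_h$. The level has its own \emph{tokens}: the \emph{names} $1,\dots,k^3$ and two \emph{ticks} $\chi_0,\chi_1$. Subscripts of ticks are read modulo $2$. Put $e_{-2}=-2$, $e_{-1}=-1$ and $e_0=0$, and call these numbers \emph{dummies}. The \emph{states} of the level are a symbol $\top$ and the tuples
\[
P(j;e_{j-2},e_{j-1})\quad(1\le j\le k),\qquad Q(j;e_{j-2},e_{j-1},e_j)\quad(0\le j\le k),
\]
where $e_1,\dots,e_k$ ranges over all sequences of distinct names. There are at most $2k^{10}$ states. Each state has a set $Z$ of tokens that it fits and a subset $B$ that it retains. States other than $\top$ also have a key and a pair.
\begin{center}
\begin{tabular}{lllll}
\toprule
state & $Z$ & $B$ & key & pair\\
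\midrule
$P(j;a,b)$ & $\{a,b,\chi_0,\chi_1\}$ & $\{a,b,\chi_j\}$ & $(j,a,b)$ & $\{a,b\}$\\
$Q(j;a,b,c)$ & $\{a,b,c,\chi_j\}$ & $\{b,c,\chi_j\}$ & $(j,a,b)$ & $\{b,c\}$\\
$\top$ & all tokens of the level & $\emptyset$ & &\\
\bottomrule
\end{tabular}
\end{center}
Dummies are deleted from $Z$ and $B$, but not from keys and pairs. As an exception, the initial state $I=Q(0;-2,-1,0)$ has $B(I)=\emptyset$. We order the states by
\[
I<P(1;\cdot)<Q(1;\cdot)<P(2;\cdot)<\dots<Q(k;\cdot)<\top,
\]
and arbitrarily within each class. Let $\iota$ be a strictly increasing map from the states to $[0,1]$. An extra level $H+1$ has just two states, $0$ and $1$, with $\iota(0)=0$ and $\iota(1)=1$.

{\bf Configurations.} The \emph{open} states are the state $1$ of level $H+1$ and the states $P(j;\cdot)$ with $\kappa\mid j$. All other states are \emph{closed}. A \emph{configuration} is a tuple $\sigma=(\sigma_{H+1},\dots,\sigma_1)$ of states in which $\sigma_h=\top$ whenever $\sigma_{h+1}$ is closed. Write $\iota_h(\sigma)=\iota(\sigma_h)$.

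For $0\le h\le H$, a \emph{label of level $h$} is a tuple $(j_H,\dots,j_{h+1})$ of multiples of $\kappa$ with $1\le j_i\le k_i$. The only label of level $H$ is the empty tuple. If $\sigma_{h+1}$ is open, then so are all higher components, and their indices $j$ form a label $\omega_h(\sigma)$. In formulas we encode the labels of a level by distinct positive integers, and we set $\omega_h(\sigma)=0$ if $\sigma_{h+1}$ is closed. Triples such as keys are also encoded by distinct integers.

{\bf Samples.} We specify each sample $z$ by a function $\psi_z$ on configurations. For a name $z$ of level $h$, let $q_z(\sigma)=\prod_a(z-a)^2$, where $a$ runs over the names in $Z(\sigma_h)$. When $\sigma_h=\top$ we use the zero polynomial instead. For a tick $z$, let $q_z(\sigma)$ be the indicator of $z\notin Z(\sigma_h)$. In both cases $q_z=0$ if $z\in Z(\sigma_h)$, and $q_z\ge1$ otherwise.

A \emph{guard} of level $h\in\{1,\dots,H\}$ is a pair $g=(\omega,\rho)$ consisting of a label and a state $\rho\notin\{I,\top\}$ of that level. Its tick $\chi(g)$ is the tick in $B(\rho)$. We use two terms.
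\begin{itemize}
\item $\sigma$ \emph{enables} $g$ if $\omega_h(\sigma)=\omega$ and $B(\rho)\subseteq Z(\sigma_h)$.
\item $\sigma$ \emph{erases} $g$ if $\omega_h(\sigma)=\omega$, $\sigma_h=Q(j;a,b,c)$, $\chi(g)=\chi_{j+1}$, $\pair(\rho)$ meets $\{b,c\}$, and $\key(\rho)\ne(j+1,b,c)$.
\end{itemize}
With $\Delta=\iota_h(\sigma)-\iota(\rho)$, define
\[
\beta_g(\sigma)=-\Delta+\frac{\Delta^2}{2}-2\Bigl[(\omega_h(\sigma)-\omega)^2+\sum_{z\in B(\rho)}q_z(\sigma)\Bigr].
\]
If $\sigma_h=Q(j;a,b,c)$, let $\nu$ be the code of $(j+1,b,c)$ and put
\[
D_g(\sigma)=2(\key(\rho)-\nu)^2-1-K\Bigl[(\omega_h(\sigma)-\omega)^2+\prod_{y\in\pair(\rho)}(y-b)^2(y-c)^2\Bigr],
\]
where $K$ exceeds all values of $2(\key(\rho)-\nu)^2$. For other states $\sigma_h$, put $D_g(\sigma)=0$. Let $C\ge1$ exceed all values of $|\beta_g|$ and $|D_g|$, and set $\Pi_h=(2C)^h$ and $\Gamma=\Pi_{H+1}$. The guard is given by
\begin{equation}\label{eq:guard}
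\psi_g=\beta_g-q_{\chi(g)}\,(\Gamma+\Pi_hD_g).
\end{equation}

Let $\Delta_0$ be the smallest gap between two values of $\iota$ on a common level. Choose $\xi>0$ and then $\Lambda$ so that
\begin{equation}\label{eq:xi}
12\,\xi\Gamma<\Delta_0^2,\qquad \xi(\Lambda-4\Gamma)>1+2\Gamma,\qquad \Lambda>4\sqrt A\,\Gamma .
\end{equation}
Each token $z$ of level $h$ is also a sample, with a function that depends only on $\sigma_h$ and satisfies
\begin{equation}\label{eq:token}
\psi_z(\sigma)\ \begin{cases}=0,& z\in B(\sigma_h),\\ =-\Gamma-\Pi_h,& z\in Z(\sigma_h)\setminus B(\sigma_h),\\ \ge\Lambda,& z\notin Z(\sigma_h).\end{cases}
\end{equation}
For each state, we take the values on the names to be those of a polynomial in $z$ of degree at most $6$. At $\top$ this polynomial is a constant. At any other state we interpolate the at most three prescribed values and add a large multiple of $q_z$.

There are three more samples. The \emph{trigger} has level $H+1$ and $\psi=\Lambda(1-\iota_{H+1})$. The \emph{anchor} has $\psi=0$, and the \emph{filler} has $\psi=-\Gamma$. These last two have no level.

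We call a sample \emph{satisfied} if $\psi\le0$, \emph{low} if $\psi<-\Gamma$, and \emph{high} if $\psi>-\Gamma$. For a sample of level $h$, the value of $\psi$ depends only on $\sigma_{H+1},\dots,\sigma_h$.

\begin{lemma}\label{lem:psi}
The following statements hold for $1\le h\le H$.

\noindent(1) A guard $(\omega,\rho)$ of level $h$ is satisfied unless it is enabled and $\sigma_h<\rho$. If $\sigma_h=\top$, then all samples of level $h$ are satisfied.

\noindent(2) A token of level $h$ is low exactly when it lies in $Z(\sigma_h)\setminus B(\sigma_h)$, and a guard of level $h$ is low exactly when it is erased. In these cases $\psi\le-\Gamma-\Pi_h$. In all other cases the sample is high. Every sample of level $h$ has $\psi>-\Gamma-\Pi_{h+1}\ge-2\Gamma$ at every configuration.

\noindent(3) The functions $\psi_z$ and $\iota_1,\dots,\iota_{H+1}$ all lie in the span of the constant $1$ and $58H+1\le d$ further functions.
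\end{lemma}
\begin{proof}
If $g$ is enabled, then $\psi_g=-\Delta+\Delta^2/2$, which is positive exactly when $\Delta<0$. If it is not enabled, then $\psi_g\le\beta_g\le3/2-2<0$, because $\Gamma+\Pi_hD_g>0$. Together with \eqref{eq:token}, this gives (1).

If $q_{\chi(g)}=0$, then $g$ is not erased and $\psi_g>-C>-\Gamma$. If $q_{\chi(g)}=1$, then $\sigma_h=Q(j;\cdot)$ with $\chi(g)=\chi_{j+1}$, and $-C<\beta_g<0$. In this case $D_g\ge1$ if $g$ is erased, and $D_g\le-1$ otherwise. Part (2) now follows from \eqref{eq:guard}, \eqref{eq:token}, $\Pi_h>C$ and $C+C\Pi_h\le\Pi_{h+1}$.

For (3), we count the functions needed at one level. The tokens need $7$ polynomial coefficients and $2$ functions for the ticks. The $\beta_g$ need $\iota_h,\iota_h^2,\omega_h,\omega_h^2$, the $7$ coefficients of $z\mapsto q_z$, and $q_{\chi_0},q_{\chi_1}$. Each $D_g$ is a combination of $\nu,\nu^2,\omega_h,\omega_h^2$ and the $15$ monomials of degree at most $4$ in $b+c$ and $bc$. Multiplying these by $q_{\chi_0}$ or $q_{\chi_1}$ gives $38$ functions, two of which were already counted. The total is $9+13+36=58$ per level. The last function is $\iota_{H+1}$.
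\end{proof}

{\bf The regression problem.} Let $\Phi(\sigma)\in\mathbb R^d$ list the functions in Lemma \ref{lem:psi}(3), padded with zeros. Let $\cX$ be the convex hull of the points $\Phi(\sigma)$. Every $\bT\in\cX$ is thus a mixture of configurations, and $\psi_z$ and $\iota_h$ extend to affine functions of $\bT$. For a small $\eta\in(0,1/2]$, which is fixed in Appendix \ref{app:pin}, define
\begin{equation}\label{eq:loss}
f=\sum_{h=1}^{H+1}\eta^{H+2-h}\iota_h,\qquad
\ell(\bT;z)=\bigl(3\Gamma+f(\bT)+\psi_z(\bT)\bigr)^2 .
\end{equation}
This is the squared loss of a linear model on a suitable pair $(\mathbf x,p)$. On $\cX$ we have $0\le f\le1$, and the expression being squared is positive. Hence problem \eqref{eq:stage} minimizes $f+\max_{z\in\cG_t}\psi_z$, and the evicted sample is one with the smallest $\psi_z(\bT_t)$. The configuration $(1,\top,\dots,\top)$ satisfies all samples, so $v^*\le16\Gamma^2$. By \eqref{eq:xi},
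\begin{equation}\label{eq:severe}
\psi_z(\bT)\ge\Lambda\quad\Longrightarrow\quad\ell(\bT;z)>Av^* .
\end{equation}

{\bf The distribution.} The probabilities of the individual samples are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
trigger & anchor & guard of level $h$ & name of level $h$ & tick of level $h$\\
\midrule
$1/M$ & $\kappa/M$ & $k_h/M$ & $1/(k_h^3\tau_h)$ & $k_h^2/\tau_h$\\
\bottomrule
\end{tabular}
\end{center}
Level $h$ has at most $\tau_{H+1}/\tau_{h+1}\le M/\tau_h$ labels, and each label has at most $2k_h^{10}$ guards. By \eqref{eq:scales}, the probabilities in the table sum to
\[
p_0=O\Bigl(\kappa/M+\sum_{h\le H}k_h^{11}/\tau_h\Bigr)=M^{-\Omega(1)}.
\]
The filler receives the remaining probability $1-p_0$.

\subsection{Analysis of the Construction}
Let $\pi=(\sigma_{H+1},\dots,\sigma_h)$ be a prefix of a configuration, with no component equal to $\top$. Its \emph{certificate} consists of
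\begin{itemize}
\item the anchor, and also the trigger if $\sigma_{H+1}=1$;
\item the tokens in $B(\sigma_i)$ and the guard $(\omega_i(\sigma),\sigma_i)$, for each $i\in\{h,\dots,H\}$ with $\sigma_i\ne I$.
\end{itemize}
All these samples have $\psi=0$ at $\pi$. A set $S$ of samples \emph{pins} $\pi$ if it contains the certificate and all its samples of level at least $h$ are satisfied at $\pi$. Nothing is required of its samples of lower levels. The next lemma therefore shows that a failure of a fast counter does not displace a slower one.

\begin{lemma}[Pinning]\label{lem:pin}
If $\eta$ is small enough, the following holds for all $S$ and $\pi$. If $S$ pins $\pi$, then every minimizer of $\max_{z\in S}\ell(\cdot\,;z)$ over $\cX$ is a mixture of configurations with prefix $\pi$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pin}.
\end{proof}

Let $\cE$ be the event that both of the following hold.
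\begin{itemize}
\item[(E1)] Every sample other than the trigger occurs in the first $M$ stages. No guard of level $h$ occurs more than $4k_h$ times in the first $2M$ stages.
\item[(E2)] Every interval of $m\ge\kappa^4$ stages within $[1,2M]$ contains at most $m/\kappa^3$ non-fillers.
\end{itemize}
The support of $\mu$ has at most $M$ points, and each of them fails (E1) with probability $e^{-\Omega(\kappa)}$ by Chernoff's bound. A given interval fails (E2) with probability at most $(ep_0\kappa^3)^{m/\kappa^3}\le2^{-\kappa}$. Hence $\PP(\cE)=1-o(1)$.

Let $\omega=(j_H,\dots,j_{h+1})$ be a label of level $h$. A stage $s>M$ is \emph{ready for $\omega$} if:
\begin{itemize}
\item[(R1)] $\cG_s$ pins a prefix of the form $(1,P(j_H;\cdot),\dots,P(j_{h+1};\cdot))$;
\item[(R2)] $\cG_s$ contains no token of level at most $h$, and it contains every guard of level at most $h$ whose label begins with $\omega$;
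\item[(R3)] at most $k_{h+1}^4$ samples of $\cG_s$ of level greater than $h$ are low at this prefix;
\item[(R4)] $\psi_{z_s}(\bT_{s-1})\ge\Lambda$.
\end{itemize}
Put $W_h=\lceil2\kappa k_h\tau_h\rceil$, which is $o(M)$. Let $\cR_\omega$ be the event that some stage
\[
s\le(1+2\delta/3)M+\sum_{h<i\le H}W_i
\]
is ready for $\omega$.

\begin{lemma}[Restarting]\label{lem:run}
There is a constant $c_\delta>0$ such that the empty label satisfies $\PP(\cR_\emptyset)\ge c_\delta-o(1)$. If $\omega$ is a label of level $h\ge1$ and $(\omega,j)$ is a label of level $h-1$, then
\[
\PP(\cR_{(\omega,j)})\ge\PP(\cR_\omega)-o(1),
\]
uniformly in $\omega$, $j$ and the tie-breaking.
\end{lemma}
\begin{proof}
See Appendix \ref{app:run}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Applying Lemma \ref{lem:run} along the $H$ levels gives $\PP(\cR_\omega\cap\cE)\ge c_\delta-o(1)$ for every label $\omega$ of level $0$. On this event there is a stage in $(M,(1+\delta)M]$ that is ready for $\omega$. We check that the theorem counts this stage. Its loss exceeds $Av^*$ by (R4) and \eqref{eq:severe}. By (E1), its sample repeats an earlier one unless it is the first trigger, and this exception affects at most one stage of the stream. By (R1) and Lemma \ref{lem:pin}, no stage is ready for two different labels of level $0$. The expected count is therefore at least
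\[
(c_\delta-o(1))\prod_{h=1}^H\Bigl\lfloor\frac{k_h}{\kappa}\Bigr\rfloor-1
=\Omega\Bigl(\frac{M^{\alpha_{H+1}-\alpha_1}}{\kappa^{3H}}\Bigr).
\]
Since $\alpha_{H+1}-\alpha_1>1-\varepsilon_d$, this exceeds $M^{1-\varepsilon_d}$ for large $M$.
\end{proof}

\begin{remark}[Scope]
The example is a worst-case regression problem that depends on $M$. It is badly conditioned, and we do not claim that a physical channel model produces it. It shows that no guarantee of the form \eqref{eq:reservoir} follows from convexity, stationarity, exact training and a large memory. It does not conflict with the experiments in \cite{sun}.
\end{remark}

\subsection{An Upper Bound for Every Memory Size}
The counters must wait while their guards are evicted, because only one sample leaves the memory per stage. The same restriction rules out a constant violation rate.

\begin{theorem}[Upper Bound]\label{thm:upper}
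Suppose Assumptions \ref{ass:convex} and \ref{ass:ties} hold, and let $\gamma_d=(d+2)^{-(d+1)}$. From any initial memory of at most $M$ samples, the expected number of violations of the Top-$M$ rule on a stream of $T$ samples divided into $E$ episodes is at most
\[
6\,(d+2)^{3/2}\,E^{\gamma_d}\,T^{1-\gamma_d}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}[The Worst-Case Exponent]
Let $V_d(T)$ be the supremum of the expected number of violations in one episode of length $T$, over all problems and memory sizes satisfying Assumptions \ref{ass:convex} and \ref{ass:ties}. Take $M=\lfloor T/2\rfloor$ and $\delta=1$ in Theorem \ref{thm:lower}. For $d\ge60$ and large $T$, the two theorems give
\[
\tfrac13\,T^{1-\varepsilon_d}\ \le\ V_d(T)\ \le\ 6(d+2)^{3/2}\,T^{1-\gamma_d}.
\]
Here $\log(1/\varepsilon_d)=\Theta(d)$ and $\log(1/\gamma_d)=\Theta(d\log d)$. We have not closed this gap of a factor $\log d$.
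\end{remark}

\section{Conclusion and Future Works}
We have studied minimax replay of the hardest samples, with exact training and one arrival per stage. For convex losses and consistent tie-breaking, its violation rate within an episode decays polynomially for every memory size $M>d$. In the worst case the exponent of this decay is exponentially small in the dimension. This happens even for constrained linear regression on i.i.d.\ data with almost the whole stream in memory. Several questions remain.
\begin{itemize}
\item Is the optimal saving in the exponent $2^{-\Theta(d)}$?
\item What is the smallest dimension in which polynomially many violations can occur?
\item Do similar examples exist for large batches, inexact training, or the softmax training objective of \cite{sun}?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{sun} H.~Sun, W.~Pu, X.~Fu, T.-H.~Chang, and M.~Hong, ``Learning to continuously optimize wireless resource in a dynamic environment: A bilevel optimization perspective,'' arXiv:2105.01696, 2021.
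\bibitem{oneline} B.~G\"artner, J.~Solymosi, F.~Tschirschnitz, P.~Valtr, and E.~Welzl, ``One line and $n$ points,'' in \emph{Proc. STOC}, 2001, pp. 306--315.
\bibitem{milatz} M.~Milatz, ``Random walks on polytopes of constant corank,'' in \emph{Proc. SoCG}, LIPIcs vol.~99, 2018, pp. 60:1--60:14.
\bibitem{rolnick} D.~Rolnick, A.~Ahuja, J.~Schwarz, T.~Lillicrap, and G.~Wayne, ``Experience replay for continual learning,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{aljundi} R.~Aljundi, M.~Lin, B.~Goujaud, and Y.~Bengio, ``Gradient based sample selection for online continual learning,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{felz} P.~Felzenszwalb, R.~Girshick, D.~McAllester, and D.~Ramanan, ``Object detection with discriminatively trained part-based models,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~32, 2010.
\bibitem{knoblauch} J.~Knoblauch, H.~Husain, and T.~Diethe, ``Optimal continual learning has perfect memory and is NP-hard,'' in \emph{Proc. ICML}, 2020.
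\bibitem{chen} X.~Chen, C.~Papadimitriou, and B.~Peng, ``Memory bounds for continual learning,'' in \emph{Proc. FOCS}, 2022.
\bibitem{sampling} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.
\bibitem{calafiore} G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Math. Program.}, vol.~102, 2005.
\bibitem{campi} M.~C. Campi and S.~Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol.~148, 2011.
\bibitem{removal} K.~L. Clarkson, B.~G\"artner, J.~Lengler, and M.~Szedl\'ak, ``Random sampling with removal,'' arXiv:1512.04226.
\bibitem{klee} V.~Klee and G.~J. Minty, ``How good is the simplex algorithm?'' in \emph{Inequalities III}, 1972, pp. 159--175.
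\bibitem{fhz} O.~Friedmann, T.~D. Hansen, and U.~Zwick, ``Subexponential lower bounds for randomized pivoting rules for the simplex algorithm,'' in \emph{Proc. STOC}, 2011, pp. 283--292.
\bibitem{gale} D.~Gale, ``Neighborly and cyclic polytopes,'' in \emph{Proc. Sympos. Pure Math.}, vol.~7, 1963.
\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, 1971.
\bibitem{frankl} P.~Frankl, ``An extremal problem for two families of sets,'' \emph{European J. Combin.}, vol.~3, 1982.
\bibitem{kalai} G.~Kalai, ``Intersection patterns of convex sets,'' \emph{Israel J. Math.}, vol.~48, 1984.
\bibitem{amenta} N.~Amenta, ``Helly-type theorems and generalized linear programming,'' \emph{Discrete Comput. Geom.}, vol.~12, 1994.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:pin}}\label{app:pin}
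For a set $S$ that contains the anchor, put $\Psi_S=\max_{z\in S}\psi_z\ge0$. Subdivide $\cX$ into finitely many polytopes on which $\Psi_S$ is affine. Every minimizer of $\Psi_S+f$ is a mixture of minimizing vertices of one such polytope. Comparing the finitely many vertices shows that, for small $\eta$, every minimizer also minimizes
\[
(\Psi_S,\iota_{H+1},\dots,\iota_1)
\]
lexicographically. There are only finitely many functions $\Psi_S$, so one $\eta$ serves for all of them.

Suppose that $S$ pins $\pi=(\sigma_{H+1},\dots,\sigma_h)$. Let $\bT$ be a minimizer, written as a mixture of configurations. By Lemma \ref{lem:psi}(1), the configuration $\sigma^*=(\pi,\top,\dots,\top)$ satisfies all of $S$. Hence $\Psi_S(\sigma^*)=0$, and so $\Psi_S(\bT)=0$.

We prove by downward induction on $i\ge h$ that all configurations in the mixture have $i$th component $\sigma_i$. Assume this for the components above $i$. Lexicographic comparison with $\sigma^*$ gives $\iota_i(\bT)\le\iota(\sigma_i)$. If $\sigma_i$ is the least state of its level, the claim follows. If $i=H+1$ and $\sigma_i=1$, it follows because the trigger is satisfied.

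In the remaining case, let $g$ be the guard of level $i$ in the certificate, and consider the affine function
\[
F=\iota_i-\iota(\sigma_i)+\psi_g+\xi\sum_{z\in B(\sigma_i)}\psi_z .
\]
We have $F(\bT)\le0$. Let $\sigma'$ be a configuration in the mixture. By the induction hypothesis, $\omega_i(\sigma')$ is the label of $g$. There are three cases, in which we use $|B(\sigma_i)|\le3$, Lemma \ref{lem:psi}(2) and \eqref{eq:xi}.
\begin{itemize}
\item If $\sigma'_i=\sigma_i$, then $F(\sigma')=0$.
\item If $\sigma'_i\ne\sigma_i$ and $\sigma'$ enables $g$, then $F(\sigma')\ge\Delta_0^2/2-6\xi\Gamma>0$.
\item Otherwise some $z\in B(\sigma_i)$ lies outside $Z(\sigma_i')$, and $F(\sigma')\ge-1-2\Gamma+\xi(\Lambda-4\Gamma)>0$.
\end{itemize}
Since $F(\bT)\le0$, only the first case has positive weight in the mixture. \qed

\section{Proof of Lemma \ref{lem:run}}\label{app:run}
{\bf Step 1: Evictions.} On $\cE$, at each stage $t\in(M,2M]$ the working set has $M+1$ members, and by (E2) it contains a filler. This has three consequences.
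\begin{itemize}
\item[(a)] A sample that is high at $\bT_t$ is not evicted. In particular, the certificate of a pinned prefix is not evicted.
\item[(b)] Suppose that a fixed prefix ending at level $h$ is pinned throughout an interval. Then the number of low samples of level at least $h$ in the memory does not increase during the interval. It drops by one at each arrival of a filler until it is zero.
\item[(c)] If the last state of this prefix is closed, then the model is a single configuration, and the conclusion of (b) also holds for the number of all low samples. At this configuration the tokens of levels below $h$ are low, and the guards of those levels are high.
\end{itemize}
For (b), Lemmas \ref{lem:psi}(2) and \ref{lem:pin} show that the low samples of level at least $h$ have $\psi\le-\Gamma-\Pi_h$, while all other samples have larger values. One of them is therefore evicted whenever one is present. For (c), all lower components equal $\top$, and a low sample is evicted whenever one is present.

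\medskip\noindent{\bf Step 2: The empty label.} Let $s$ be the first arrival of the trigger. The probability that $(1+\delta/3)M<s\le(1+2\delta/3)M$ tends to
\[
c_\delta=e^{-1-\delta/3}-e^{-1-2\delta/3}>0.
\]
Assume this event and $\cE$. For $M\le t<s$, the set $\cG_t$ pins the prefix $(0)$. All guards are present at stage $M$, and they remain by (a) and (c). At that stage there are at most $M/\kappa^3$ tokens. By (c) and (E2), no token remains in $\cM_{s-1}$. The set $\cG_s$ pins $(1)$, a trigger is never low, and $\psi_{z_s}(\bT_{s-1})=\Lambda$. Thus $s$ is ready for the empty label.

\medskip\noindent{\bf Step 3: A typical run.} Let $\omega$ have level $h\ge1$, and write $k=k_h$ and $\tau=\tau_h$. On $\cR_\omega$, let $s_0$ be the first stage that is ready for $\omega$, and let $\pi$ be the prefix in (R1). This is a stopping time, so the later samples are i.i.d.\ given the past.

For $1\le j\le k$, let $u_j$ be the first arrival after $s_{j-1}$ of the tick $\chi_j$ of level $h$. Let $s_j$ be the first arrival after $u_j$ of a name of level $h$, and call this name $e_j$. Write
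\[
P_j=P(j;e_{j-2},e_{j-1}),\qquad Q_j=Q(j;e_{j-2},e_{j-1},e_j).
\]
We call $[s_{j-1},u_j)$ the \emph{phase} of $Q_{j-1}$, and $[u_j,s_j)$ the phase of $P_j$. With conditional probability $1-o(1)$, all of the following hold.
\begin{itemize}
\item[(G1)] The names $e_1,\dots,e_k$ are distinct, and no name of level $h$ arrives in any interval $(s_{j-1},u_j)$.
\item[(G2)] Each of the $2k$ phases has length between $k^{12}$ and $\kappa\tau$.
\item[(G3)] Among any $\kappa-1$ consecutive $P$-phases, one has length at least $\tau$.
\item[(G4)] In $(s_0,s_0+W_h]$, at most $k^4$ tokens of level $h$ arrive. No name of a higher level arrives in this interval, and no guard of a level $i\ge h$ arrives with the label $\omega_i(\pi)$.
\end{itemize}
Indeed, (G1) fails with probability at most $k^2/k^3+k/k^2$. The lengths of the phases are geometric with parameter $k^2/\tau$ or $1/\tau$. So (G2) fails with probability $O(k^{15}/\tau+ke^{-\kappa})$, and (G3) fails with probability at most $k(3/4)^{\kappa-1}$. By Markov's inequality, (G4) fails with probability
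\[
O\Bigl(\frac{\kappa}{k}+\frac{W_h}{\tau_{h+1}}+\sum_{i=h}^H\frac{W_i\,k_i^{11}}{M}\Bigr),
\]
where we used $W_h\le W_i$. All these bounds are $o(1)$, by \eqref{eq:scales} and $W_h/\tau_{h+1}=O(1/\kappa)$.

From now on assume $\cR_\omega$, $\cE$ and (G1)--(G4). All phases end by stage $s_0+W_h$. It suffices to prove that $u_j$ is ready for $(\omega,j)$ whenever $\kappa\mid j$.

\medskip\noindent{\bf Step 4: The counter follows the phases.} We prove by induction that $(\pi,\rho)$ is pinned throughout the phase of each state $\rho$, and that the memory at the end of this phase has no low sample of level at least $h$.

\emph{The first stage.} By (R2), $\cG_{s_0}$ has no token of level $h$. We have $Z(I)=\{\chi_0\}$. The only guarded state whose set $B$ contains no name is $P_1$, and its tick is $\chi_1$. So no guard of level $h$ is enabled at $(\pi,I)$, and $\cG_{s_0}$ pins $(\pi,I)$.

\emph{Within a phase.} Suppose that $(\pi,\rho)$ is pinned at the first stage of its phase. By (G1) and (G4), each later arrival of level at least $h$ in this phase is one of the following: a trigger, a guard with a non-matching label, a tick in $Z(\rho)$, or a tick of a higher level. All of these are satisfied, the last because a $P$-state fits both ticks. By (a), the prefix stays pinned.

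At the start of the phase there are at most $k^4$ tokens of level $h$, by (R2) and (G4). There are at most $8k^{11}$ copies of guards of level $h$ with label $\omega$, by (E1), and other guards of this level are high. There are at most $k^8$ low samples of higher levels, by (R3) and \eqref{eq:scales} in the first phase and by induction afterwards. Hence
\begin{equation}\label{eq:backlog}
\text{at most $9k^{11}$ samples of level at least $h$ are low at the start of a phase.}
\end{equation}
By (G2) and (E2), at least $k^{12}/2$ fillers arrive in the phase. By (b), no low sample of level at least $h$ remains at its end.

At that point the tokens of level $h$ in the memory are exactly those in $B(\rho)$, possibly with repetitions. Every guard of level $h$ that $(\pi,\rho)$ erases is gone, and by (G4) it does not return during the run.

\emph{Entering $P_j$ or $Q_j$.} The requirements on tokens follow from
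\[
B(P_j)\subseteq B(Q_{j-1})\cup\{\chi_j\}\subseteq Z(P_j),\qquad
B(Q_j)\subseteq B(P_j)\cup\{e_j\}\subseteq Z(Q_j).
\]

Next we check that the guards $(\omega,P_j)$ and $(\omega,Q_j)$ are present. They were present at $s_0$, and their tick is $\chi_j$. Among the earlier states, only $Q_i$ with $i=j-1,j-3,\dots$ could erase them. The state $Q_{j-1}$ spares them because their key is $(j,e_{j-2},e_{j-1})$. For $i\le j-3$, their pairs are disjoint from $\{e_{i-1},e_i\}$ by (G1). So both guards have stayed high and have not been evicted.

It remains to show that every stored guard $g=(\omega,\rho')$ of level $h$ that the new state enables has $\rho'$ at most the new state. We distinguish three cases.
\begin{itemize}
\item Suppose that $\chi(g)=\chi_{j-1}$. Then the new state is $P_j$, and $B(\rho')\subseteq Z(Q_{j-1})$. So $g$ was already enabled at $Q_{j-1}$, where it was satisfied. Hence $\rho'\le Q_{j-1}<P_j$.
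\item Suppose that $\chi(g)=\chi_j$ and $\pair(\rho')$ meets $\{e_{j-2},e_{j-1}\}$. Since $g$ survived the phase of $Q_{j-1}$, its key is $(j,e_{j-2},e_{j-1})$. Thus $\rho'=P_j$, or $\rho'=Q(j;e_{j-2},e_{j-1},c)$ for some name $c$. In the latter case $g$ is enabled only if the new state is $Q_j$ and $c=e_j$, and then $\rho'=Q_j$.
\item Suppose that $\chi(g)=\chi_j$ and $\pair(\rho')$ misses $\{e_{j-2},e_{j-1}\}$. Since $g$ is enabled, the only name that its pair can contain is $e_j$, so the pair contains a dummy. Therefore $\rho'$ belongs to one of the classes $P(1;\cdot)$, $Q(1;\cdot)$, $P(2;\cdot)$, and its pair contains $e_0=0$. This forces $j\ge3$, and so $\rho'<P_j$.
\end{itemize}
By Lemma \ref{lem:psi}(1), the new prefix is pinned. This completes the induction.

\medskip\noindent{\bf Step 5: The lower levels are reset.} Let $\kappa\mid j$. We verify that $u_j$ is ready for $(\omega,j)$. Step 4 gives (R1). It also gives (R4), because $\chi_j\notin Z(Q_{j-1})$. The state $P_j$ erases no guard of level $h$, and no low sample of a higher level remains. So the only low samples of level at least $h$ in $\cG_{u_j}$ are tokens of level $h$. There are at most $k^4$ of them, which is (R3).

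Consider a guard of level below $h$ whose label begins with $(\omega,j)$. Between $s_0$ and $u_j-1$, no configuration with the currently pinned prefix matches this label. The guard is therefore high at every such configuration, and hence at every mixture of them. It was present at $s_0$, so it is present at $u_j$.

Finally, we show by induction on the multiples $j$ of $\kappa$ that $\cG_{u_j}$ has no token of level below $h$. There was no such token at stage $u_{j-\kappa}$, where we put $u_0=s_0$. By (G2), at most $2\kappa^2\tau$ stages pass between $u_{j-\kappa}$ and $u_j$. By (E2), at most $3\tau/\kappa$ tokens arrive in these stages. Together with \eqref{eq:backlog} and (c), this shows that each closed phase in this period starts with at most
\[
3\tau/\kappa+9k^{11}<\tau/2
\]
low samples in total.

By (G3), one of the closed states $P_{j-\kappa+1},\dots,P_{j-1}$ has a phase of length at least $\tau$. By (E2) and (c), this phase ends with no low sample at all. Each subsequent phase before $u_j$ is closed. It starts with at most $9k^{11}$ low samples by \eqref{eq:backlog}, and so it also ends with none. In particular, the phase of $Q_{j-1}$ ends with no token of level below $h$. The arrival at $u_j$ has level $h$, so (R2) holds. \qed

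\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We use the skew two-families theorem \cite{frankl,kalai} in the following form.
\begin{quote}
Let $X_1,\dots,X_N$ be sets of size at most $L$, and let $Y_1,\dots,Y_N$ be sets of size at most $r$. If $X_i\cap Y_i=\emptyset$ for all $i$, and $X_i\cap Y_{i'}\ne\emptyset$ whenever $i<i'$, then $N\le\binom{L+r}{r}$.
\end{quote}

First consider one episode, with distribution $\mu$. By conditioning on any internal randomness, we may assume that ties are broken by a deterministic function of the history. Put $r=d+1$ and $w_t=w(\cM_t)$. By Assumption \ref{ass:ties} and Lemma \ref{lem:basic}, the sequence $w_t$ is nondecreasing, and stage $t$ is a violation exactly when $w_t>w_{t-1}$.

Say that a violation $t$ has \emph{type $j$} if $\cM_t$ has a basis with at most $j$ members among $z_1,\dots,z_t$. Let $U_j(n)$ be the supremum, over initial memories and consistent tie-breaking rules, of the expected number of violations of type $j$ in $n$ stages. Every violation has type $r$. Also $U_0(n)=0$, since a basis inside $\cM_0$ would give $w_t\le w_0$. We claim that, for $j\ge1$ and all positive integers $m$ and $L$,
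\begin{equation}\label{eq:rec}
U_j(mL)\le m\,U_{j-1}(L)+L\sqrt{2m\binom{L+r}{r}} .
\end{equation}

{\bf Splitting into blocks.} Divide the samples into consecutive blocks $R_1,\dots,R_m$ of length $L$. Call block $i$ \emph{self-contained} if it has a violation $t$ at which $\cM_t$ has a basis contained in $\cM_0\cup R_i$.

Consider a violation of type $j$ in block $i$, together with a basis that witnesses its type. If at most $j-1$ members of this basis lie in $R_i$, then the violation has type $j-1$ for the process started at the beginning of the block. Such violations contribute at most $mU_{j-1}(L)$ in expectation. Otherwise all $j$ new members lie in $R_i$, and the block is self-contained. Let $p_i$ be the probability that block $i$ is self-contained, conditional on $R_1,\dots,R_{i-1}$. Violations of the second kind contribute at most $L\,\EE\sum_ip_i$.

{\bf One ghost block for all times.} Draw one more independent block $R'$ of $L$ samples. For each $i$, make a \emph{ghost run} that follows the real process through $R_1,\dots,R_{i-1}$ and then receives $R'$ in place of $R_i$. The same $R'$ is used for every $i$. Call $i$ \emph{marked} if the ghost block is self-contained in this run and ends with a value of $w$ that is at most $w_{iL}$.

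Conditional on $R_1,\dots,R_{i-1}$, the real block and the ghost block are independent and identically distributed. Both are self-contained with probability $p_i^2$. By symmetry, $i$ is marked with conditional probability at least $p_i^2/2$.

For a marked $i$, choose a violation that makes the ghost block self-contained. Let $S_i$ be the ghost memory after that stage, and let $Y_i\subseteq S_i\cap(\cM_0\cup R')$ be the corresponding basis. Put
\[
X_i=(\cM_{(i-1)L}\cup R')\setminus S_i .
\]
Each member of $X_i$ has either been evicted during the ghost block or has not yet arrived. At most one sample is evicted per stage, so $|X_i|\le L$. Clearly $X_i\cap Y_i=\emptyset$.

Now let $i<i'$ both be marked. Then
\[
w(S_i)\le w_{iL}\le w_{(i'-1)L}<w(Y_{i'}),
\]
so $Y_{i'}\not\subseteq S_i$ by Lemma \ref{lem:basic}(1). On the other hand, a member of $\cM_0$ that is still stored at stage $(i'-1)L$ was also stored at stage $(i-1)L$. Hence $Y_{i'}\subseteq\cM_{(i-1)L}\cup R'$, and therefore $Y_{i'}$ meets $X_i$.

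By the two-families theorem, at most $\binom{L+r}{r}$ indices are marked. It follows that $\EE\sum_ip_i^2\le2\binom{L+r}{r}$. The Cauchy--Schwarz inequality now gives \eqref{eq:rec}.

{\bf Solving the recursion.} Let $q=\lfloor T^{\gamma_d}\rfloor$, $L_0=1$ and $L_j=q^2L_{j-1}^{r+1}$. Apply \eqref{eq:rec} with $L=L_{j-1}$ and $m=q^2L^r$. Since $\binom{L+r}{r}\le(r+1)L^r$, we obtain
\[
\frac{U_j(L_j)}{L_j}\le\frac{U_{j-1}(L_{j-1})}{L_{j-1}}+\frac{\sqrt{2(r+1)}}{q},
\qquad\text{and hence}\qquad
\frac{U_r(L_r)}{L_r}\le\frac{r\sqrt{2(r+1)}}{q}.
\]
As $r\ge2$, we have $L_r=q^{2((r+1)^r-1)/r}\le q^{1/\gamma_d}\le T$. Cover the episode by at most $2T/L_r$ blocks of length $L_r$, extending the last block with further samples from $\mu$ if necessary. Since $q\ge T^{\gamma_d}/2$, the expected number of violations is at most
\[
4r\sqrt{2(r+1)}\;T^{1-\gamma_d}\le6(d+2)^{3/2}\,T^{1-\gamma_d}.
\]

This bound holds for every initial memory, so it applies to each episode conditionally on the earlier ones. If the episodes have lengths $T_1,\dots,T_E$, concavity gives $\sum_iT_i^{1-\gamma_d}\le E^{\gamma_d}T^{1-\gamma_d}$, and the theorem follows. \qed

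\end{document}
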